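\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\wel}{\mathsf{Wel}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\vspace{0.5em}\noindent\textbf{#1}}

\title{\bf Learning Nearly Static Anonymous Prices for\\ Online Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online allocation of $m$ resources in large supply by \emph{anonymous pricing}, where every buyer receives a fresh price vector from one fixed distribution. Teng and Wang \cite{TW26} showed that a near-optimal anonymous pricing can be learned from polynomially many pricing queries. Identical buyers may still be quoted very different prices, and we ask how small this difference can be made. Prices are posted in whole ticks, such as cents, and the \emph{spread} of a pricing is the largest gap between two quotes for the same resource.

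A spread of one tick suffices for a $1-\eps$ fraction of the optimal welfare, and polynomially many samples suffice to learn such a pricing. With pricing queries, there is a threshold at $\Theta(\eps^{-1}\log M)$ ticks, where $M$ is the ratio of the largest possible demand to the supply. Above the threshold, polynomially many queries suffice, even under adversarial tie-breaking. Below it, $2^{\Omega(m)}$ queries are necessary, even when there are no ties. Samples and pricing queries are therefore exponentially separated. The lower bound shows that a quasilinear market, whose clearing prices solve a convex program, can encode any Lipschitz Brouwer fixed point problem once its prices are confined to a grid.
\end{abstract}

\section{Introduction}

A seller has limited supplies of $m$ resources and serves $n$ buyers who arrive one at a time. The buyers' requests come from independent, unknown and possibly different distributions, and the seller wants to maximize social welfare. When supplies are large, Ghuge, Singla and Wang \cite{GSW25} learn near-optimal dynamic prices from one sample per buyer. Motivated in part by fairness, Teng and Wang \cite{TW26} asked for \emph{anonymous} prices, which depend neither on the buyer nor on the history. They learn a static price vector from samples when the distributions are generic. From pricing queries, which reveal only what a buyer purchases, they learn a distribution over price vectors that is sampled afresh for each buyer.

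These two mechanisms leave a gap between them.
\begin{itemize}
\item \emph{Randomized prices can be far apart.} The learned distribution is uniform over the trajectory of a multiplicative-update algorithm. Buyers are treated equally before their prices are drawn, but there is no guarantee that their actual quotes are close.
\item \emph{Static prices can need unlimited precision.} Demand may jump across the supply between two consecutive cents. A seller who posts whole cents must then randomize, even if she knows the distributions.
\end{itemize}
A seller who must randomize would like to do so almost invisibly, say between \$9.98 and \$9.99. This leads to our question.
\begin{quote}
\emph{By \textbf{how many ticks} must near-optimal anonymous prices fluctuate, and does the answer depend on whether they are learned from \textbf{samples} or from \textbf{pricing queries}?}
\end{quote}

\subsection{Model}

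We use the model of \cite{TW26} and add a price grid.

\subsubsection{Online Resource Allocation}

The budgets are $\B=(B_1,\dots,B_m)$, with $B_j\le n$ and $B_{\min}=\min_jB_j$. Buyer $i\in[n]$ has a request $\gamma_i=(v_i,a_i,\Theta_i)$, drawn independently from $\D_i$. An action $\theta$ in the finite set $\Theta_i$ has value $v_i(\theta)\ge0$ and consumes $a_i(\theta)\in[0,1]^m$. A null action with no value and no consumption is always available. The benchmark $\opt$ is the value of the configuration LP. It is the largest expected welfare of a rule that maps each request to a random action and has expected total consumption at most $\B$. No feasible mechanism has larger expected welfare.

Throughout, $\eps\in(0,1/2]$ and the budgets are large:
\begin{equation}\label{eq:budget}
B_{\min}\ \ge\ 200\,\eps^{-2}\ln(4m/\eps).
\end{equation}
For $\lambda\in\R^m$, let $u(\lambda;\gamma_i)=\max_{\theta\in\Theta_i}\big(v_i(\theta)-\ip{\lambda}{a_i(\theta)}\big)$ and $U(\lambda)=\sum_i\E[u(\lambda;\gamma_i)]$. Then
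\begin{equation}\label{eq:dual}
\opt\le U(\lambda)+\ip{\lambda}{\B}\quad\text{for all }\lambda\ge0,
\qquad\text{and}\qquad U(0)\le n\cdot\opt .
\end{equation}
The first inequality is weak duality. The second holds because any one buyer can be given her most valuable action.

\subsubsection{Pricing Mechanisms and Their Spread}

Money is measured in ticks. An \emph{anonymous pricing} is a distribution $\pi$ on $\Z_{\ge0}^m$, whose coordinates may be correlated. Each buyer receives an independent $\lambda\sim\pi$ and takes a utility-maximizing action among those that fit in the remaining inventory. We write $\wel(\pi)$ for the expected welfare under the worst arrival order. The \emph{spread} of $\pi$ is
\[
\sup\big\{\|\lambda-\lambda'\|_\infty:\ \lambda,\lambda'\in\operatorname{supp}(\pi)\big\}.
\]
Static pricing has spread zero.

\subsubsection{Learning from Samples / Queries}

A \emph{sample} reveals a fresh request from $\D_i$ in full. A \emph{pricing query} posts a price vector to a fresh request from $\D_i$ and reveals only a utility-maximizing action and its consumption. A distribution is \emph{generic} if, at each fixed real price vector, distinct actions have distinct utilities almost surely.

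The learner knows $n$, $\B$ and a bound $V\ge\max\{\opt,2\}$. She also knows a \emph{demand-to-supply bound} $M\in[2,n]$, meaning that
\[
\sum_{i\in[n]}\E\Big[\max_{\theta\in\Theta_i}a_{i,j}(\theta)\Big]\ \le\ M\cdot B_j\qquad\text{for all }j\in[m].
\]
The choice $M=\max\{2,n/B_{\min}\}$ is always valid.

\subsection{Main Results}

In the informal statements below, the tick is assumed to be economically small: for the spread $k$ in question, $k\|\B\|_1\le\eps\cdot\opt$. We start with the observation that samples allow the smallest positive spread.

\begin{Theorem}[Informal Theorem~\ref{thm:sample}]
From $O(m\log(nV))$ samples of each generic distribution, one can learn an anonymous pricing with \textbf{spread one} and welfare $(1-O(\eps))\cdot\opt$.
\end{Theorem}

Our main results determine, up to a constant factor, the spread that pricing queries allow.

\begin{Theorem}[Informal Theorem~\ref{thm:upper}]
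From $nm\cdot\poly\log(nmV/\eps)$ pricing queries to each distribution, one can learn an anonymous pricing with \textbf{spread $O(\eps^{-1}\log M)$} and welfare $(1-O(\eps))\cdot\opt$. The distributions are arbitrary, and ties may be broken adversarially.
\end{Theorem}

\begin{Theorem}[Informal Theorem~\ref{thm:lower}]
There is a constant $c>0$ such that learning an anonymous pricing with \textbf{spread at most $c\,\eps^{-1}\log M$} and welfare $(1-\eps)\cdot\opt$ requires $2^{\Omega(m)}$ pricing queries. This holds for generic distributions, and even if the queries may use real prices.
\end{Theorem}

The threshold does not depend on the number of resources, the action sets or the scale of the values. For fixed $\eps$ and $M$, the hard instances have $n,V\le\poly(m)$, and $\opt$ is known within a factor of three. Polynomially many samples solve them with spread one. The difficulty is thus different from the examples in \cite{TW26}, where a query learner must search an unbounded range or an arbitrarily fine scale.

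\subsection{Technical Overview}

\head{Ideas for samples.}
Round a real price vector at random to the adjacent ticks. The expected demand is continuous in that vector, so Brouwer's theorem gives one whose rounding clears the empirical market. A union bound over the grid transfers this to the true market.

\head{Ideas for the query upper bound.}
The demand for resource $j$ lies between the forward and backward differences of $-U$ in coordinate $j$. These differences can be far apart, so a one-tick move in the direction of excess demand need not improve the dual objective. We add truncated geometric noise of ratio $1+\Theta(\eps)$ to each price. Shifting the noise down by one tick increases each probability by a factor of at most $1+\Theta(\eps)$, except at the new lowest price. With $O(\eps^{-1}\log M)$ levels, that price has probability $O(\eps/M)$ and is harmless. The two differences then nearly agree, and t\^atonnement becomes a descent method. Halving the step size in phases makes it fast.

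\head{Ideas for the query lower bound.}
Given a map $f:[0,1]^d\to[0,1]^d$, we build a market with two resources $X_j,Y_j$ for each coordinate $j$. The construction has three ingredients.
\begin{itemize}
\item \textbf{Reading the prices.} The prices of $X_1,\dots,X_d$ encode a point $p\in[0,1]^d$. Each buyer purchases a negligible quantity of each $X_j$, and these quantities determine $p$. Her value can therefore depend on $f(p)$, provided the dependence is too small to change the quantities.
\item \textbf{Amplification by the grid.} We concentrate her value for one lot of $Y_j$ near the integers. At integer prices, a tiny bonus $\rho f_j(p)$ then has exactly the effect of a discount of $f_j(p)$ ticks.
\item \textbf{Comparing two lots.} Another lot of $Y_j$ contains a little of $X_j$, and so has a true discount of $p_j$ ticks. High welfare requires nearly equal sales of the two lots. The demand curve is exponential over $\Theta(\eps^{-1}\log M)$ ticks. Within that range, the ratio of the sales depends only on the two discounts, however the price of $Y_j$ is randomized. Hence $p\approx f(p)$.
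\end{itemize}
A pricing query can be answered with two evaluations of $f$ on average, so Rubinstein's lower bound for Brouwer fixed points \cite{Rub16} applies.

\subsection{Discussion on the Assumptions}

\subsubsection{Why Not Spread Zero?}
Take one resource with supply $B$ and a large integer $v$. First come $2B$ unit-demand buyers with values uniform in $(v,v+1)$, and then one buyer who values a unit at about $Bv$. An integer price either sells out before the last buyer arrives or sells to nobody else. Both outcomes give at most about $\opt/2$.

\subsubsection{Why Measure the Spread in Ticks?}
Without a grid there is no smallest positive spread. A seller who may refine her tick can apply Theorem~\ref{thm:upper} and keep all quotes within any distance $\delta>0$, at a cost polylogarithmic in $1/\delta$. The meaningful quantity is the width of the price window divided by its resolution, and this is what we determine.

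Our lower bound concerns windows of consecutive ticks and uses fractional consumption. We do not settle the query complexity of using two \emph{non-adjacent} prices per resource, or the threshold when all consumption vectors lie in $\{0,1\}^m$.

\subsection{Related Work}

\head{Learning Prices for Online Resource Allocation}
The closest work is \cite{TW26}. We take from it the model and the duality argument that turns approximate market clearing into welfare. Faw, Singla and Wang \cite{FSW26} improve the budget requirement of \cite{GSW25} to $O(\eps^{-2}\log(m/\eps))$, and need only one pricing query per request. Their prices depend on the buyer's position in a simulated random order. The query algorithms in \cite{TW26,FSW26} use fewer queries than ours, and neither controls the spread. Hsu et al.\ \cite{HMRRV16} study ties at Walrasian prices and their generalization from samples. Huang \cite{Hua26} bounds the number of prices per item in prophet inequalities, where the prices may depend on the remaining supply.

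\head{Query Complexity of Market Clearing}
For quasilinear buyers and real prices, convex optimization finds Walrasian prices, when they exist, with polynomially many aggregate demand queries \cite{PLW20}. Exponential lower bounds are known for price adjustment in general exchange economies \cite{PY10}, where income effects allow essentially arbitrary excess demand. Our buyers have no income effects, and the grid supplies that freedom instead. The fixed point lower bound that we use originates in \cite{HPV89}; see \cite{Bab16,Rub16,BR17} for its randomized and Euclidean versions. Our comparison of two lots plays the role of the imitation gadgets in the latter papers. Tian and Royset \cite{TR25} hide arbitrary patterns in the subgradients of convex functions, in order to refute uniform laws of large numbers. Our amplification step is similar in spirit.

\head{Rounding, Smoothing and T\^atonnement}
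Interpolating excess demand on a grid and applying a fixed point theorem is classical \cite{Sca67}. The stability of exponential and geometric noise under shifts is standard in online learning \cite{KV05} and differential privacy \cite{GRS12}. Our algorithm combines it with descent on the dual objective over integer prices \cite{Aus06} and with scaling \cite{Ber88}.

\section{Sample Complexity for Spread One}\label{sec:sample}

In this section only, ties are broken by a known rule that depends on the request and the price. For generic distributions this is no assumption, because almost surely no integer price produces a tie.

\begin{Theorem}\label{thm:sample}
Given $N=O(m\log(nV))$ samples from each $\D_i$, one can output an anonymous pricing $\pi$ of spread at most one with $\E[\wel(\pi)]\ge(1-3\eps)\opt-\|\B\|_1$.
\end{Theorem}

\subsection{Proving Theorem~\ref{thm:sample}}

\head{Approximate clearing implies high welfare.}
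The following variant of a lemma in \cite{TW26} allows randomized prices and uncertain tie-breaking. It is proved in Appendix~\ref{app:sample}.

\begin{Lemma}\label{lem:welfare}
Let $\pi$ be supported on $z+\{0,\dots,k\}^m$, where $z\in\Z^m_{\ge0}$. Suppose that whenever a unit of every resource remains, request $\gamma$ facing price $\lambda$ consumes a vector between $a^-(\lambda;\gamma)$ and $a^+(\lambda;\gamma)$, both in $[0,1]^m$. Let $D_j^\pm=B_j^{-1}\sum_i\E_{\lambda\sim\pi,\gamma_i}[a^\pm_j(\lambda;\gamma_i)]$. If
\[
D_j^+\le1-\eps/2\ \text{ for all }j,\qquad D_j^-\ge1-3\eps/2\ \text{ whenever }z_j>0,
\]
then $\wel(\pi)\ge(1-2\eps)\opt-k\|\B\|_1$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $H=\lceil nV\rceil$ and $N=1+\lceil m\ln(H+1)\rceil$. Let $d_j(\lambda)$ be the expected total demand for resource $j$ at price $\lambda$, divided by $B_j$, and let $\hat d_j(\lambda)$ be its empirical version. By Theorem~\ref{thm:bernstein} and \eqref{eq:budget}, the inequality
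\begin{equation}\label{eq:unif}
|\hat d_j(\lambda)-d_j(\lambda)|\le\tfrac{\eps}{8}\big(1+d_j(\lambda)\big)
\end{equation}
fails for a given pair $(j,\lambda)$ with probability at most $2(\eps/4m)^N$. With probability at least $1-\eps$, it therefore holds for all $j$ and all $\lambda\in\{0,\dots,H\}^m$. Assume that it does.

For $x\in[0,H]^m$, let $\pi_x$ round each $x_j$ independently to $\lfloor x_j\rfloor$ or $\lceil x_j\rceil$, with mean $x_j$. Let $D(x)$ and $\hat D(x)$ be the averages of $d$ and $\hat d$ under $\pi_x$. They are continuous in $x$, and they also satisfy \eqref{eq:unif}. By Brouwer's theorem, the map that sends $x$ to the projection of $x+\hat D(x)-(1-\eps)\mathbf 1$ onto $[0,H]^m$ has a fixed point $x$. We output $\pi_x$. The fixed point satisfies
\[
\hat D_j(x)\le1-\eps\ \text{ if }x_j<H,\qquad \hat D_j(x)\ge1-\eps\ \text{ if }x_j>0 .
\]
Expected total payments are at most $U(0)\le H$. So $x_j=H$ would give $D_j(x)\le1/B_j$, and then $\hat D_j(x)<1/2$, a contradiction. Thus $\hat D_j(x)\le1-\eps$ for all $j$. Now \eqref{eq:unif} gives $1+D_j(x)\le4$, and hence $|\hat D_j(x)-D_j(x)|\le\eps/2$. Apply Lemma~\ref{lem:welfare} with $z=\lfloor x\rfloor$, $k=1$ and $a^-=a^+$. The failure event costs at most a further $\eps\cdot\opt$.
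\end{proof}

\section{Pricing Query Complexity above the Threshold}\label{sec:upper}

\begin{Theorem}\label{thm:upper}
Algorithm~\ref{alg:main} makes $nm\cdot\poly\log(nmV/\eps)$ pricing queries to each $\D_i$, all at integer prices. It outputs an anonymous pricing $\pi$ of spread $k=O(\eps^{-1}\log M)$ with
\[
\E[\wel(\pi)]\ \ge\ (1-3\eps)\opt-k\|\B\|_1 .
\]
This holds even if an adaptive adversary breaks ties, both during learning and during the sale.
\end{Theorem}

\subsection{Notations}

The algorithm has $P=\lceil\log_2V\rceil+1$ phases. For $\ell\in[P]$, define
\[
h_\ell=2^{P-\ell},\qquad
\alpha_\ell=\begin{cases}\eps/(52P)&\ell<P,\\ \eps/52&\ell=P,\end{cases}\qquad
k_\ell=\Big\lceil\frac{\ln(1+M)}{\ln(1+\alpha_\ell)}\Big\rceil,\qquad
g_\ell=13\sum_{i\le\ell}\alpha_i .
\]
We set $g_0=0$. Note that $g_P\le\eps/2$ and $k_\ell\le k_1$. Let
\[
S=\Big\lceil\frac{3k_1nm}{\alpha_1B_{\min}}\Big\rceil,\qquad
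Q=\Big\lceil\frac{3\ln\big(4mP(S+1)/\eps\big)}{\alpha_1^2B_{\min}}\Big\rceil .
\]
Within phase $\ell$ we write $h=h_\ell$ and $\alpha=\alpha_\ell$. The noise $\xi\in\{0,\dots,k_\ell\}^m$ has independent coordinates with $\Pr[\xi_j=i]\propto(1+\alpha)^i$. Let $\bar U(z)=\E[U(z+h\xi)]$ and
\[
D_j^-(z)=\frac{\bar U(z)-\bar U(z+he_j)}{hB_j},\qquad
D_j^+(z)=\frac{\bar U(z-he_j)-\bar U(z)}{hB_j}.
\]
A buyer can keep her action when a price changes. So the consumption $a$ of \emph{every} best response to $\lambda$ satisfies
\begin{equation}\label{eq:sandwich}
a_j^-:=\frac{u(\lambda;\gamma)-u(\lambda+he_j;\gamma)}{h}\ \le\ a_j\ \le\ \frac{u(\lambda-he_j;\gamma)-u(\lambda;\gamma)}{h}=:a_j^+ .
\end{equation}
Both bounds lie in $[0,1]$ and depend only on $(\lambda,\gamma)$. For $\lambda=z+h\xi$, their expected totals over the buyers are $B_jD_j^\pm(z)$.

\begin{algorithm}[tbh]
\caption{\textsc{T\^atonnement with Geometric Noise}}\label{alg:main}
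$z\gets0$\;
\For{$\ell=1,\dots,P$}{
 \For{at most $S+1$ iterations}{
  Query each $\D_i$ $Q$ times at price $z+h\xi$, with a fresh $\xi$ for every query\;
  For each $j$, let $\hat D_j$ be the total observed consumption of $j$ divided by $QB_j$\;
  \uIf{some $j$ has $\hat D_j>1-\eps+g_{\ell-1}+7\alpha$}{$z_j\gets z_j+h$ for one such $j$\;}
  \uElseIf{some $j$ has $z_j>0$ and $\hat D_j<1-\eps-g_{\ell-1}-7\alpha$}{$z_j\gets z_j-h$ for one such $j$\;}
  \Else{end phase $\ell$\;}
 }
}
\Return the distribution of $z+\xi$, with the noise of phase $P$\;
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use two lemmas, proved in Appendix~\ref{app:upper}. The first says that the noise brings the two differences together. The second says that the observed demand then estimates both.

\begin{Lemma}\label{lem:shift}
In every phase, $1+D_j^+(z)\le(1+\alpha)\big(1+D_j^-(z)\big)$ for all $z$ and $j$.
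\end{Lemma}

\begin{Lemma}\label{lem:estimate}
With probability at least $1-\eps$, the following hold in every iteration and for every $j$: $D_j^-(z)\ge\min\{\hat D_j,1\}-6\alpha$, and if $\hat D_j\le1$ then $D_j^+(z)\le\hat D_j+6\alpha$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The coordinates of $z$ are always multiples of the current $h$, so $z$ stays nonnegative. The output has spread $k_P=O(\eps^{-1}\log M)$. Since $\eps^2B_{\min}\ge1$, we have $S=O(nmP^2\log M)$ and $Q=O(P^2\log(nmP/\eps))$. Each distribution is queried at most $P(S+1)Q$ times, as claimed. From now on, assume the event in Lemma~\ref{lem:estimate}.

We maintain the following invariant. If phase $\ell$ starts at $z^0$, then there is a vector $b$ with $|b_j/B_j-(1-\eps)|\le g_{\ell-1}$ for all $j$, such that
\begin{equation}\label{eq:invariant}
U(z^0)+\ip{z^0}{b}\ \le\ U(\lambda)+\ip{\lambda}{b}+2k_1h_\ell\, nm\qquad\text{for all }\lambda\ge0 .
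\end{equation}
For $\ell=1$, take $b=(1-\eps)\B$ and use $U(0)\le nV\le nh_1$.

\head{Each phase ends by its stopping rule.}
Let $\Phi(z)=\bar U(z)+\ip{z}{b}$. We have $U(z)-k_1hnm\le\bar U(z)\le U(z)$, so \eqref{eq:invariant} shows that $\Phi$ can fall by at most $3k_1hnm$ during the phase.

Both thresholds in the algorithm are below $1$. When $z_j$ is raised, Lemma~\ref{lem:estimate} gives $D_j^-\ge1-\eps+g_{\ell-1}+\alpha$, so $\Phi$ changes by $h(b_j-B_jD_j^-)\le-h\alpha B_j$. When $z_j$ is lowered, it gives $D_j^+\le1-\eps-g_{\ell-1}-\alpha$, so $\Phi$ changes by $h(B_jD_j^+-b_j)\le-h\alpha B_j$. Hence there are at most $S$ moves, and the phase ends at a point $z$ where no move applies. By Lemma~\ref{lem:estimate} again,
\begin{equation}\label{eq:end}
D_j^+(z)\le1-\eps+g_\ell\ \text{ for all }j,\qquad D_j^-(z)\ge1-\eps-g_\ell\ \text{ whenever }z_j>0 .
\end{equation}

\head{The invariant is preserved.}
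Fix any tie-breaking rule, let $c(\lambda')$ be the expected total demand at $\lambda'$ under that rule, and let $C=\E[c(z+h\xi)]$. Define $b'_j=\max\{C_j,(1-\eps-g_\ell)B_j\}$. By \eqref{eq:sandwich} and \eqref{eq:end}, we have $|b_j'/B_j-(1-\eps)|\le g_\ell$, and $b'_j=C_j$ unless $z_j=0$. For $\lambda\ge0$ and $\lambda'=z+h\xi\ge z$,
\[
U(\lambda)\ \ge\ U(\lambda')+\ip{c(\lambda')}{\lambda'-\lambda}\ \ge\ U(z)-k_1hnm+\ip{c(\lambda')}{z-\lambda}.
\]
Take expectations, and note that $\ip{C}{z-\lambda}\ge\ip{b'}{z-\lambda}$. Since $h_\ell=2h_{\ell+1}$, this is \eqref{eq:invariant} for the next phase, with the vector $b'$.

\head{Putting everything together.}
In the last phase, $h=1$ and $g_P\le\eps/2$. So \eqref{eq:sandwich} and \eqref{eq:end} give the hypotheses of Lemma~\ref{lem:welfare} with $k=k_P$. The failure event costs at most a further $\eps\cdot\opt$.
\end{proof}

\section{Pricing Query Complexity below the Threshold}\label{sec:lower}

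\begin{Theorem}\label{thm:lower}
There are absolute constants $c,\eps^*>0$ such that the following holds for all $\eps\in(0,\eps^*]$, all $M\ge4$ and all sufficiently large even $m$. There is a family of instances with $m$ resources and common parameters $n,\B,V$ such that:
\begin{enumerate}
\item The distributions are generic, \eqref{eq:budget} holds, and $M$ is a demand-to-supply bound.
\item $V/3\le\opt\le V$, and $\|\B\|_1\le\eps^3\opt/M$.
\item $n/B_{\min}\le\poly(M/\eps)$, and $n$, $V$ and $\log|\Theta_i|$ are at most $\poly(mM/\eps)$.
\end{enumerate}
Suppose that on every instance in the family, a randomized learner uses at most $T$ pricing queries and outputs an anonymous pricing $\pi$ of spread at most $c\,\eps^{-1}\ln M$ with $\E[\wel(\pi)]\ge(1-\eps)\opt$. Then $T\ge2^{cm}$. This holds even if the queries may use real prices and the arrival order is fixed and known.
\end{Theorem}

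By the second property, the additive terms in Theorems~\ref{thm:sample} and~\ref{thm:upper} are $O(\eps^2)\cdot\opt$ on these instances.

We reduce from the following result. In this section, $\|p\|=(\frac1d\sum_jp_j^2)^{1/2}$ is the normalized Euclidean norm on $\R^d$.

\begin{Theorem}[Rubinstein {\cite[Sections 3--4]{Rub16}}; see also \cite{BR17}]\label{thm:brouwer}
There are constants $L\ge1$ and $\eps_0\in(0,1)$ with the following property. Consider a randomized algorithm that evaluates an unknown map $f:[0,1]^d\to[0,1]^d$, which is $L$-Lipschitz in $\|\cdot\|$, at points of its choice. If for every such $f$ it finds a point $p$ with $\|f(p)-p\|\le\eps_0$ with probability at least $2/3$, then it makes $2^{\Omega(d)}$ evaluations in the worst case.
\end{Theorem}

\subsection{The Market of a Map}

\head{Parameters.}
Let $d=m/2$, $\kappa=\eps_0/6$ and $\eta=74\eps/\kappa^3$. Choose $\eps^*$ so that $\eta\le1/10$, which also gives $\eps\le1/740$. Set
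\begin{gather*}
K=\Big\lfloor\frac{\ln(M/2)}{\eta}\Big\rfloor,\qquad q=e^{-\eta K},\qquad R=\Big\lceil\frac{LK}{\kappa^3q}\Big\rceil,\\
H=\Big\lceil\frac{M}{\eps^3}\Big\rceil,\qquad \mu=\frac{\eps q}{R^2},\qquad \rho=\frac{\mu}{8d^2}.
\end{gather*}
Then $q\ge2/M$, $K\ge6$ and $K\ge(\ln M)/(4\eta)$. It suffices to prove the theorem for spread at most $K/2$.

\head{Resources.}
There are $n_0$ \emph{regular} buyers followed by one \emph{last} buyer. For each $j\in[d]$ there are resources $X_j$ and $Y_j$, with budgets and reference prices
\[
B_{X_j}=\frac{n_0q}{2R},\qquad B_{Y_j}=n_0q,\qquad \lambda^0_{X_j}=RH,\qquad\lambda^0_{Y_j}=H .
\]
Let $n_0$ be the least integer for which \eqref{eq:budget} holds. Put $W=\ip{\lambda^0}{\B}=\frac32dHn_0q$ and $V=3W$.

\head{Buyers.}
The last buyer has one non-null action. It consumes a unit of every resource, and its value is uniform in $[W,(1+\eps)W]$.

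Fix an $L$-Lipschitz map $f:[0,1]^d\to[0,1]^d$. For each $j$, a regular buyer independently draws $\zeta_j$ uniformly from $[1/4,3/4]$, and $s_j,s_j'$ from the exponential distribution of rate $\eta$. Her actions are the triples $(t,\sigma,\tau)\in\{0,\dots,R\}^d\times\{0,1\}^d\times\{0,1\}^d$. Here $t$ reads the prices, while $\sigma_j$ and $\tau_j$ indicate the two lots of $Y_j$. The action has consumption vector $a$ given by
\[
a_{X_j}=\tfrac12\big(\sigma_j/R+\mu t_j\big),\qquad a_{Y_j}=\tfrac12(\sigma_j+\tau_j).
\]
Its value is $\ip{\lambda^0}{a}$ plus the \emph{premium}
\[
\frac12\sum_{j\in[d]}\Big(\sigma_js_j+\tau_jw_j(t)+\mu\sum_{i=1}^{t_j}(\zeta_j-i)\Big),
\qquad w_j(t):=\lceil s_j'\rceil+\rho\big(s_j'-\lceil s_j'\rceil+f_j(t/R)\big).
\]
The null action is $(0,0,0)$.

\head{Notations.}
We write a price vector as $\lambda_{X_j}=RH-x_j$ and $\lambda_{Y_j}=H+y_j$. Twice the utility of the action $(t,\sigma,\tau)$ is then
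\begin{equation}\label{eq:utility}
\sum_{j\in[d]}\Big(\sigma_j\big(s_j-y_j+x_j/R\big)+\tau_j\big(w_j(t)-y_j\big)+\mu\sum_{i=1}^{t_j}(x_j+\zeta_j-i)\Big).
\end{equation}
Let $p(\lambda)$ be the coordinatewise projection of $x/R$ onto $[0,1]^d$. Let $\psi(r)=\Pr[s_j>r]=e^{-\eta\max\{r,0\}}$, so that $\psi(K)=q$.

\subsection{Proof of Theorem~\ref{thm:lower}}

The next three lemmas are proved in Appendix~\ref{app:lower}. The first collects routine properties of the market.

\begin{Lemma}\label{lem:params}
The market has nonnegative values and satisfies properties 1--3 of Theorem~\ref{thm:lower}. Moreover, $\opt\ge(2-\eps)W$, and under any allocation rule the expected total premium is at most $\eps W$.
\end{Lemma}

The second says that a query reveals little about $f$, and that on the grid the two lots behave as if they had discounts $x_j/R$ and $f_j(p(\lambda))$.

\begin{Lemma}\label{lem:response}
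At any real price vector, the response of a fresh regular buyer can be sampled with at most two evaluations of $f$ in expectation. At an integer price vector $\lambda$, this response satisfies
\[
\Pr[\sigma_j=1]=\psi\big(y_j-x_j/R\big),\qquad \Pr[\tau_j=1]=\psi\big(y_j-f_j(p(\lambda))\big).
\]
\end{Lemma}

For an anonymous pricing $\pi$, define the normalized demands for the two lots and their imbalance:
\begin{gather*}
A_j=\frac1q\,\E_{\lambda\sim\pi}\big[\psi(y_j-x_j/R)\big],\qquad
G_j=\frac1q\,\E_{\lambda\sim\pi}\big[\psi(y_j-f_j(p(\lambda)))\big],\\
\Delta_j=\max\{|A_j-1|,|G_j-1|\}.
\end{gather*}
Selling too much loses the last buyer, and selling too little wastes supply. The third lemma makes this precise.

\begin{Lemma}\label{lem:balance}
If $\pi$ has expected welfare at least $(1-10\eps)\opt$ in the given arrival order, then $\frac1d\sum_j\Delta_j\le74\eps=\kappa^3\eta$.
\end{Lemma}

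The spread enters only in the following step.

\begin{Lemma}\label{lem:fixed}
Suppose that $\pi$ has spread at most $K/2$ and that $\frac1d\sum_j\Delta_j\le\kappa^3\eta$. Then for every $\lambda^*$ in the support of $\pi$, the point $p^*=p(\lambda^*)$ satisfies $\|f(p^*)-p^*\|\le\eps_0$.
\end{Lemma}

\begin{proof}
Let $x^*$ be the vector $x$ of $\lambda^*$, and let $\delta_j=\E_{\lambda\sim\pi}|f_j(p(\lambda))-f_j(p^*)|$. On the support of $\pi$ we have $\|p(\lambda)-p^*\|\le K/R$, so $\frac1d\sum_j\delta_j\le LK/R\le\kappa^3q$. Call $j$ \emph{good} if $\Delta_j\le\kappa\eta$ and $\delta_j\le\kappa q$. By Markov's inequality, all but a $2\kappa^2$ fraction of the coordinates are good. Fix a good $j$.

\head{The price of $Y_j$ stays in the exponential range.}
Since $G_j\le e^\eta$, some price in the support has $\psi(y_j-f_j(p(\lambda)))\le qe^\eta=\psi(K-1)$, and hence $y_j\ge K-1$. By the bound on the spread, every price in the support has $y_j\ge K/2-1\ge1$. Define
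\[
F(r)=\frac1q\,\E_{\lambda\sim\pi}\big[\psi(y_j-r)\big].
\]
This function is nondecreasing on $\R$, and we have just shown that
\begin{equation}\label{eq:exp}
F(r)=F(0)\,e^{\eta r}\qquad\text{for all }r\in[0,1].
\end{equation}

\head{The two discounts nearly agree.}
The function $\psi$ is $\eta$-Lipschitz, so
\[
|A_j-F(x_j^*/R)|\le\frac{\eta K}{qR}\le\kappa\eta,\qquad |G_j-F(f_j(p^*))|\le\frac{\eta\delta_j}{q}\le\kappa\eta .
\]
Thus $F(x_j^*/R)$ and $F(f_j(p^*))$ both lie in $[1-2\kappa\eta,1+2\kappa\eta]$. Since $f_j(p^*)\in[0,1]$, the number $p_j^*$ lies between $x_j^*/R$ and $f_j(p^*)$. By monotonicity, $F(p_j^*)$ lies in the same interval. Now \eqref{eq:exp} gives
\[
\eta\,|f_j(p^*)-p_j^*|\ \le\ \ln\frac{1+2\kappa\eta}{1-2\kappa\eta}\ \le\ 5\kappa\eta .
\]

On the coordinates that are not good, $|f_j(p^*)-p^*_j|\le1$. Therefore $\|f(p^*)-p^*\|^2\le25\kappa^2+2\kappa^2\le\eps_0^2$.
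\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The family consists of the markets of all $L$-Lipschitz maps $f$. Its parameters do not depend on $f$, and Lemma~\ref{lem:params} gives properties 1--3.

Given evaluation access to $f$, run the learner on the market of $f$. Answer its queries to regular buyers by Lemma~\ref{lem:response}. Queries to the last buyer do not involve $f$. When the learner returns $\pi$, output $p(\lambda^*)$ for some $\lambda^*$ in its support.

No pricing has welfare above $\opt$. By Markov's inequality, $\pi$ therefore has welfare at least $(1-10\eps)\opt$ with probability at least $9/10$. In that case, Lemmas~\ref{lem:balance} and~\ref{lem:fixed} show that the output is an $\eps_0$-approximate fixed point. The simulation makes at most $2T$ evaluations in expectation. If we abort it once it exceeds $20T$ evaluations, it still succeeds with probability at least $4/5$. Theorem~\ref{thm:brouwer} now gives $20T\ge2^{\Omega(d)}$.
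\end{proof}

We remark that a value query to a sampled regular buyer, or a demand query at an integer price, can be answered with one evaluation of $f$. So the lower bound also holds for a learner who keeps her samples and questions them repeatedly in these two ways. In particular, Theorem~\ref{thm:sample} has no efficient implementation through such oracles.

\appendix

\section{Basic Probability Inequalities}

\begin{Theorem}[A form of Bernstein's inequality]\label{thm:bernstein}
Let $Z$ be a sum of independent random variables in $[0,1]$, with $\E[Z]=\nu$. For all $\alpha\in(0,1]$ and $b>0$,
\[
\Pr\big[|Z-\nu|\ge\alpha(\nu+b)\big]\ \le\ 2\exp(-\alpha^2b/3).
\]
\end{Theorem}

Since $\mathrm{Var}(Z)\le\nu$, this follows from the usual bound $2\exp\big(-\frac{r^2/2}{\nu+r/3}\big)$ with $r=\alpha(\nu+b)$.

\section{Omitted Proofs from Section~\ref{sec:sample}}\label{app:sample}

\subsection{Proof of Lemma~\ref{lem:welfare}}

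Let $\lambda_i$ be the price drawn for buyer $i$. Let $\mathcal E_i$ be the event that $\sum_{i'\ne i}a_j^+(\lambda_{i'};\gamma_{i'})\le B_j-1$ for all $j$. Each of these sums has mean at most $(1-\eps/2)B_j$, and $\eps B_j/4\ge1$. Theorem~\ref{thm:bernstein} with $\alpha=\eps/8$ and $b=B_j$, together with \eqref{eq:budget}, gives $\Pr[\mathcal E_i]\ge1-\eps/2$.

On $\mathcal E_i$, induction along the arrival order shows that every buyer up to and including $i$ finds a unit of each resource. Buyer $i$ then obtains her utility plus her payment, which is at least $u(\lambda_i;\gamma_i)+\ip{z}{a^-(\lambda_i;\gamma_i)}$. This quantity is nonnegative and independent of $\mathcal E_i$. Summing over $i$,
\[
\wel(\pi)\ \ge\ (1-\eps/2)\Big(\E_\pi[U(\lambda)]+\sum_jz_jB_jD_j^-\Big)\ \ge\ (1-2\eps)\big(\E_\pi[U(\lambda)]+\ip{z}{\B}\big).
\]
By \eqref{eq:dual}, $U(\lambda)+\ip{z}{\B}\ge\opt-k\|\B\|_1$ for every $\lambda$ in the support of $\pi$. \qed

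\section{Omitted Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:shift}}

Write $k=k_\ell$ and $p_i=\Pr[\xi_j=i]$. Then $p_{i+1}=(1+\alpha)p_i$ for $0\le i<k$, and
\[
p_0=\frac{\alpha}{(1+\alpha)^{k+1}-1}\le\frac{\alpha}{M}.
\]
For an integer $i$, let $\lambda^{(i)}$ be $z+h\xi$ with $\xi_j$ replaced by $i$, and let $\omega_i=\E[U(\lambda^{(i)})-U(\lambda^{(i+1)})]/(hB_j)$. By \eqref{eq:sandwich} and the definition of $M$, we have $\omega_i\in[0,M]$. Since $D_j^-=\sum_{i=0}^kp_i\omega_i$,
\[
D_j^+=\sum_{i=0}^kp_i\omega_{i-1}=p_0\omega_{-1}+(1+\alpha)\sum_{i=0}^{k-1}p_i\omega_i\ \le\ \alpha+(1+\alpha)D_j^- .
\]
Adding $1$ to both sides proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:estimate}}

Condition on the history before an iteration. However ties are broken, \eqref{eq:sandwich} places $QB_j\hat D_j$ between two sums of independent variables in $[0,1]$, whose means are $QB_jD_j^-$ and $QB_jD_j^+$. Apply Theorem~\ref{thm:bernstein} to both with $b=QB_j$. Except with probability $4m\exp(-\alpha^2QB_{\min}/3)\le\eps/(P(S+1))$,
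\[
(1-\alpha)(1+D_j^-)\ \le\ 1+\hat D_j\ \le\ (1+\alpha)(1+D_j^+)\qquad\text{for all }j.
\]
Take a union bound over the at most $P(S+1)$ iterations. By Lemma~\ref{lem:shift}, $1+D_j^-\ge(1+\hat D_j)/(1+\alpha)^2\ge(1-2\alpha)(1+\min\{\hat D_j,1\})$, which gives the first claim. Likewise, $1+D_j^+\le\frac{1+\alpha}{1-\alpha}(1+\hat D_j)\le(1+3\alpha)(1+\hat D_j)$, which gives the second. \qed

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:params}}

\head{Values.}
We have $0\le w_j(t)\le s_j'+2$. The only negative terms in the premium are those containing $\mu$. For coordinate $j$ they total at least $-\frac12\mu Rt_j$, while $\ip{\lambda^0}{a}$ contains the term $\frac12\mu RHt_j$. So values are nonnegative. Every premium is at most $\frac12\sum_j(s_j+s_j'+2)$, whose mean is at most $2d/\eta$. Since $W\ge3dn_0/\eps^3$ and $\eta\ge\eps$, the expected total premium is at most $\eps W$.

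\head{The optimum.}
The previous bound gives $\opt\le W+\eps W+(1+\eps)W\le V$. For the lower bound, serve the last buyer, and give each regular buyer the action $(0,\mathbf 1,\mathbf 1)$ with probability $(1-\eps)q$. The expected consumption is $(1-\eps)\B+\mathbf 1\le\B$, and the expected value is at least $(2-\eps)W$. Also, $\|\B\|_1\le\frac32dn_0q=W/H\le\eps^3\opt/M$.

\head{Genericity.}
Consider the difference of \eqref{eq:utility} between two distinct actions. If they differ in $t_j$, it is strictly monotone in $\zeta_j$. If they differ in $\sigma_j$, it is strictly monotone in $s_j$. Otherwise they differ in some $\tau_j$, and it is strictly monotone in $s_j'$. These variables are independent and atomless, so the difference is almost surely nonzero. The last buyer's value is atomless too.

\head{Sizes.}
The largest possible demand for $Y_j$ is $n_0+1\le2B_{Y_j}/q$. For $X_j$ it is $n_0(1+\eps q)/(2R)+1\le2B_{X_j}/q$. Since $2/q\le M$, the demand-to-supply bound holds. Finally, $R=O(\eps^{-1}M\log M)$, $n/B_{\min}\le2RM$, $B_{\min}=O(\eps^{-2}\log(m/\eps))$ and $|\Theta_i|\le(4R+4)^d$. These give property 3. \qed

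\subsection{Proof of Lemma~\ref{lem:response}}

Changing $t$ changes $\sum_j\tau_jw_j(t)$ by at most $\rho d=\mu/(8d)$. So by \eqref{eq:utility}, every best response satisfies the following for all $j\in[d]$ and $i\in[R]$:
\begin{equation}\label{eq:read}
x_j+\zeta_j-i>\tfrac1{8d}\ \Longrightarrow\ t_j\ge i,\qquad\quad
x_j+\zeta_j-i<-\tfrac1{8d}\ \Longrightarrow\ t_j<i .
\end{equation}
Indeed, if the first implication failed, increasing $t_j$ by one would be a strict improvement. If the second failed, decreasing $t_j$ by one would be.

\head{Real prices.}
Draw $\zeta,s,s'$, which do not depend on $f$. By \eqref{eq:read}, $t_j$ is determined without reference to $f$ unless $x_j+\zeta_j$ is within $1/(8d)$ of an integer. In that case it has at most two possible values. These exceptional events are independent, and each has probability at most $1/(2d)$. The expected number of candidate vectors $t$ is therefore at most $(1+\frac1{2d})^d\le2$. Evaluating $f(t/R)$ for each candidate is enough to maximize \eqref{eq:utility}.

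\head{Integer prices.}
Now $x_j+\zeta_j$ is at distance at least $1/4$ from every integer, so \eqref{eq:read} gives $t/R=p(\lambda)$. Up to events of probability zero, $\sigma_j=1$ exactly when $s_j>y_j-x_j/R$, and $\tau_j=1$ exactly when $w_j(t)>y_j$. Write $\varphi=f_j(p(\lambda))$. It remains to check that
\[
w_j(t)>y_j\quad\Longleftrightarrow\quad s_j'>y_j-\varphi .
\]
Recall that $y_j$ is an integer, $\varphi\in[0,1]$ and $|w_j(t)-\lceil s_j'\rceil|\le\rho<1$. If $\lceil s_j'\rceil\ge y_j+1$, both sides hold. If $\lceil s'_j\rceil\le y_j-1$, both fail. If $\lceil s_j'\rceil=y_j$, then $w_j(t)-y_j=\rho(s_j'-y_j+\varphi)$, so the two sides agree. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}

Let $Z\in\R^m$ be the total consumption that the regular buyers would choose at their prices if inventory were unlimited. Let $\mathcal E$ be the event that a unit of every resource remains when the last buyer arrives. On $\mathcal E$, no regular buyer was constrained, so their actual consumption is $Z$, and $Z\le\B$. Outside $\mathcal E$, the last buyer gets nothing, and the regular buyers get at most $W$ plus their premiums. By Lemma~\ref{lem:params},
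\[
(2-21\eps)W\ \le\ (1-10\eps)\opt\ \le\ (1+2\eps)W+\E\big[\ip{\lambda^0}{Z}\cdot\mathbf 1_{\mathcal E}\big].
\]
Since $\ip{\lambda^0}{Z}\le W$ on $\mathcal E$, it follows that
\begin{equation}\label{eq:two}
\Pr[\mathcal E]\ge1-23\eps>\tfrac12\qquad\text{and}\qquad\ip{\lambda^0}{\E Z}\ge(1-23\eps)W .
\end{equation}

Suppose that some resource $r$ has $\nu:=\E Z_r>(1+\eps)B_r$. Since $\mathrm{Var}(Z_r)\le\nu$, Chebyshev's inequality and \eqref{eq:budget} give
\[
\Pr[Z_r\le B_r]\ \le\ \frac{\nu}{(\nu-B_r)^2}\ \le\ \frac{1+\eps}{\eps^2B_r}\ <\ \frac12,
\]
contradicting \eqref{eq:two}. Hence $\E Z\le(1+\eps)\B$.

By Lemma~\ref{lem:response} and the identity $\mu R^2=\eps q$,
\[
A_j\le\frac{\E Z_{X_j}}{B_{X_j}}\le A_j+\eps,\qquad\frac{\E Z_{Y_j}}{B_{Y_j}}=\frac{A_j+G_j}{2}.
\]
So the slacks $\beta_j=1+\eps-A_j$ and $\beta_j'=2+2\eps-A_j-G_j$ are nonnegative. We have $\lambda^0_{X_j}B_{X_j}=W/(3d)$ and $\lambda^0_{Y_j}B_{Y_j}=2W/(3d)$. The second inequality of \eqref{eq:two} therefore yields
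\[
3-69\eps\ \le\ \frac1d\sum_j(2A_j+G_j+\eps)\ =\ 3+4\eps-\frac1d\sum_j(\beta_j+\beta_j').
\]
Thus $\frac1d\sum_j(\beta_j+\beta_j')\le73\eps$. Finally, $A_j-1=\eps-\beta_j$ and $G_j-1=\eps+\beta_j-\beta_j'$, so $\Delta_j\le\eps+\beta_j+\beta_j'$. Averaging over $j$ proves the lemma. \qed

\end{document}
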